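\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tikz}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\simple}{\textsc{Simple}\xspace}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Reconstruction of geometric random graphs:\\ a short proof by doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \simple algorithm of Mathieu and Zhou recovers the edges of a hidden graph from distance queries. Stegehuis and Weedage showed that on a geometric random graph with connection radius $r\sim n^k$ it uses $\tilde O(n^{2k+1})$ queries for $k\ge 3/20$ and $\tilde O(n^{3/2-4k/3})$ queries for smaller $k$, and that $\tilde O(n^{3/2})$ queries suffice in the sparse regime. Their proof rests on a sharp comparison between graph distance and Euclidean distance. We give a short, self-contained proof that needs no such result. It uses one Chernoff bound, the triangle inequality and the parallelogram law. The proof also removes the threshold $3/20$: for all $r\ge\log^3 n$ the algorithm uses $O(nr^2)$ queries, which is the order of the number of edges.
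\end{abstract}

\section{Introduction}
How many distance measurements does it take to learn a network in which all links are short? This is an instance of the \emph{graph reconstruction problem}, where the nodes are known, the edges are hidden, and an oracle reports the number of hops between any two nodes of our choice. The standard application is mapping the Internet, where hop counts can be measured but each measurement has a cost.

The \simple algorithm of Mathieu and Zhou \cite{MZ} first measures the distances from some random \emph{seeds} to all nodes. It then tests each pair that these measurements have not ruled out as an edge. Stegehuis and Weedage \cite{SW} bounded its query complexity on geometric random graphs (GRGs). They start from a theorem of Dani, D\'iaz, Hayes and Moore \cite{DDHM}, by which hop counts determine long Euclidean distances up to a relative error of order $r^{-4/3}$. They then find seeds in four prescribed sectors around each node, compare distances with the law of cosines, and optimize over the number of seeds. The seeds have to be nearby, because the error in a distance estimate grows with the distance.

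In this paper we prove their theorem without any of these steps. The idea is that we never have to estimate the distances from a faraway seed to two nodes $u$ and $v$ separately. If a shortest path from $v$ to the seed passes close to $u$, then the seed is at least two hops closer to $u$ than to $v$, however far away it is. We find such seeds by repeatedly doubling the scale, using only that the middle node of a shortest path lies near the midpoint of its ends. This shows that for $r\ge\log^3 n$ a constant fraction of \emph{all} nodes rules out any given pair that is more than a constant multiple of $r$ apart. Hence very few seeds are needed, and there is nothing left to optimize.

Section~\ref{sec:related} discusses earlier work and the ideas that we borrow from it. Section~\ref{sec:model} contains the model, the algorithm and the results, and Section~\ref{sec:proof} contains the proof.

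\section{Related work}\label{sec:related}

\paragraph{Graph reconstruction algorithms.}
Kannan, Mathieu and Zhou \cite{KMZ} reconstruct connected graphs of bounded degree with $\tilde O(n^{3/2})$ distance queries,\footnote{The notation $\tilde O$ hides factors that are polylogarithmic in $n$.} and Buraczewski and Gawrychowski \cite{BG} recently lowered this to $n^{4/3+o(1)}$. Both use Voronoi decompositions. The \simple algorithm needs only $\tilde O(n)$ queries on random regular graphs of constant degree \cite{MZ}; for binomial random graphs see \cite{Bastide,KZ}. The work closest to ours is \cite{SW}, which is the only analysis of \simple on GRGs that we know of. We keep its overall plan, which is to rule out all distant pairs and to count the close ones. From \cite{MZ} we take the observation that a pair with many distinguishing nodes is likely to have one of them among the seeds.

\paragraph{Distances in geometric random graphs.}
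Estimates with relative error of order $r^{-4/3}$ were proved by D\'iaz, Mitsche, Perarnau and P\'erez-Gim\'enez \cite{DMPP} and sharpened in \cite{DDHM} through an analysis of greedy routing. They are the origin of the exponents $4k/3$ and $3/20$ in \cite{SW}. We use only the crude bound obtained by following a straight segment. Bounds of this kind are standard (see e.g.\ \cite{EMY}), and we include the few lines of proof.

\paragraph{Straightness of shortest paths.}
Controlling the direction of a shortest path by adding up its deviations over a sequence of scales is an idea from first-passage percolation, due to Newman \cite{Newman} and developed for Poisson points by Howard and Newman \cite{HN}. Our doubling argument is an elementary, deterministic version of it. We use no results from these papers.

\section{Model and main results}\label{sec:model}
The node set $V$ of the graph $\G(n,r)=(V,E)$ is a Poisson point process of intensity $1$ on the torus $[0,\sqrt n]^2$. (The proof is the same for $n$ independent uniform points.) We write $d_E$ for the Euclidean distance on the torus and $d_G$ for the graph distance. Two nodes $u,v$ are adjacent when $d_E(u,v)\le r$. Logarithms are natural, and \emph{with high probability} means with probability tending to $1$ as $n\to\infty$, over both the graph and the seeds.

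\begin{algorithm}[ht]
\caption{\simple with $\sigma$ seeds \cite{MZ}. A query of $\{u,v\}$ returns $d_G(u,v)$.}\label{alg:simple}
\begin{algorithmic}[1]
\State Draw $\sigma$ seeds from $V$, independently and uniformly.
\State Query $\{s,v\}$ for each seed $s$ and each $v\in V$.
\State Let $\hat E$ consist of the pairs $\{u,v\}$ with $|d_G(s,u)-d_G(s,v)|\le1$ for all seeds $s$.
\State Query each pair in $\hat E$, and return those at graph distance $1$.
\end{algorithmic}
\end{algorithm}

\begin{definition}[distinguisher \cite{MZ}]
A node $s$ \emph{distinguishes} the pair $\{u,v\}$ if $|d_G(s,u)-d_G(s,v)|\ge2$.
\end{definition}

No node distinguishes the two ends of an edge, so $E\subseteq\hat E$. Algorithm~\ref{alg:simple} therefore always returns $E$, and it makes at most $\sigma|V|+|\hat E|$ queries. We prove the following bound on this number.

\begin{theorem}\label{thm:main}
Let $r\ge60\sqrt{\log n}$, and suppose that
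\begin{itemize}
\item[(a)] $r\ge\log^3 n$ and $\sigma\ge\log^2 n$, or
\item[(b)] $\sigma\ge\sqrt n\log n$.
\end{itemize}
Then with high probability $\G(n,r)$ is connected and \simple with $\sigma$ seeds reconstructs it in $O(n\sigma+nr^2)$ distance queries.
\end{theorem}

The main theorem of Stegehuis and Weedage follows at once.

\begin{theorem}[cf.\ Theorem 2 of \cite{SW}]\label{thm:SW}
With high probability, \simple with a suitable number of seeds reconstructs a connected $\G(n,r)$ within the following number of distance queries.
\begin{itemize}
\item For $r\sim n^k$: $\tilde O(n^{2k+1})$ if $\frac3{20}\le k<\frac12$, and $\tilde O(n^{3/2-4k/3})$ if $0<k<\frac3{20}$.
\item For $60\sqrt{\log n}\le r=o(\sqrt n)$: $\tilde O(n^{3/2}+nr^2)$, which is $\tilde O(n^{3/2})$ when $r=\tilde O(n^{1/4})$.
\end{itemize}
\end{theorem}

\begin{proof}
Case (a) with $\sigma=\lceil\log^2n\rceil$ gives $O(n^{2k+1})$ for every $0<k<\frac12$, and $2k+1<\frac32-\frac{4k}3$ when $k<\frac3{20}$. Case (b) with $\sigma=\lceil\sqrt n\log n\rceil$ gives the second item. Since the graph is connected with high probability, conditioning on this changes nothing.
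\end{proof}

In \cite{SW} the second item is aimed at sparse graphs and is printed without the term $nr^2$. For large $r$ this term cannot be omitted: \simple queries every edge, and by Lemma~\ref{lem:discs} below there are $\Theta(nr^2)$ edges with high probability. The bound $\tilde O(n^{3/2})$ can thus only hold for $r=\tilde O(n^{1/4})$, and we obtain it in this entire range.

The proof of Theorem~\ref{thm:main} has two parts:
\begin{enumerate}
\item If $u$ and $v$ are far apart compared to $r$, then all nodes in a disc around $u$ distinguish them. For $r\ge\log^3n$ we can keep doubling this disc away from $v$, with a small loss each time, until its radius is of order $\sqrt n$ (Lemmas~\ref{lem:midpoint} and~\ref{lem:doubling}).
\item As the nodes are evenly spread (Lemma~\ref{lem:discs}), each of these discs contains a seed, and few pairs are close together.
\end{enumerate}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
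Throughout, $n$ is sufficiently large, and we make no attempt to optimize constants. We set
\[
\delta=15\sqrt{\log n},\qquad \eps=4\delta/r\le1,
\]
and write $B(x,\rho)$ for the closed disc on the torus with center $x$ and radius $\rho$. When points of the torus are represented by vectors in the plane, $d_E(x,y)=|x-y|$ whenever $|x-y|\le\sqrt n/2$.

The first lemma is all that we need to know about the random point set.

\begin{lemma}\label{lem:discs}
With high probability, $n/2\le|V|\le3n/2$, and every disc of radius $\rho\ge\delta$ contains at most $11\rho^2$ nodes and, if $\rho\le\sqrt n$, at least $\rho^2/3$ nodes.
\end{lemma}

\begin{proof}
Tile the torus with equal square cells of side $a\in[4\sqrt{\log n},5\sqrt{\log n}]$. By the Chernoff bound, the number of nodes in a given cell lies outside $[a^2/2,3a^2/2]$ with probability at most $2e^{-a^2/12}\le2n^{-4/3}$. There are at most $n$ cells, so with high probability this happens for none of them. This gives the bounds on $|V|$. A cell has diameter at most $\delta/2\le\rho/2$. Hence the cells that meet $B(x,\rho/2)$ lie in $B(x,\rho)$, and the cells that meet $B(x,\rho)$ lie in $B(x,3\rho/2)$. The number of nodes in $B(x,\rho)$ is therefore at most $\frac32\pi(3\rho/2)^2\le11\rho^2$, and for $\rho\le\sqrt n$ at least $\frac12\pi(\rho/2)^2\ge\rho^2/3$.
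\end{proof}

From now on we fix a node set with these properties, so that only the seeds are random.

\begin{corollary}\label{cor:distance}
The graph is connected, and all nodes $u,v$ satisfy
\begin{equation}\label{eq:distance}
d_E(u,v)\le r\,d_G(u,v)\le(1+\eps)\,d_E(u,v)+r.
\end{equation}
\end{corollary}

\begin{proof}
The lower bound holds because edges have length at most $r$. For the upper bound, cut a shortest segment from $u$ to $v$ into $\lceil d_E(u,v)/(r-2\delta)\rceil$ equal pieces, and replace each cut point by a node within distance $\delta$ of it. Consecutive nodes are at most $r$ apart, so $d_G(u,v)\le d_E(u,v)/(r-2\delta)+1$. Finally, $r/(r-2\delta)=1/(1-\eps/2)\le1+\eps$.
\end{proof}

Next, we show that the middle of a shortest path cannot be far from the midpoint of its ends.

\begin{lemma}\label{lem:midpoint}
Let $v,s$ be nodes whose distance $L=d_E(v,s)$ satisfies $2r\le L\le\sqrt n/5$. Then every shortest path from $v$ to $s$ contains a node $z$ within distance $\sqrt\eps\,L+\sqrt{2rL}$ of the midpoint of $v$ and $s$.
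\end{lemma}

\begin{proof}
Let $z$ be a middle node of the path and put $\gamma=\eps+2r/L\le2$. By \eqref{eq:distance}, both $d_E(z,v)$ and $d_E(z,s)$ are at most $r(d_G(v,s)+1)/2\le(1+\gamma)L/2$. Take $v$ as the origin and represent $z$ and $s$ by shortest vectors. Then $|z-s|\le|z|+|s|\le5L/2\le\sqrt n/2$, so $|z-s|=d_E(z,s)$. By the parallelogram law,
\[
\Big|z-\frac s2\Big|^2=\frac{|z|^2+|z-s|^2}2-\frac{L^2}4\le\big((1+\gamma)^2-1\big)\frac{L^2}4\le\gamma L^2=\eps L^2+2rL.\qedhere
\]
\end{proof}

We now come to the main step, which provides a whole disc of distinguishers for every distant pair (Figure~\ref{fig:doubling}).

\begin{lemma}\label{lem:doubling}
Let $u,v$ be nodes, let $D=d_E(u,v)$, and let
\[
W=\{s\in V: d_G(s,v)\ge d_G(s,u)+2\}.
\]
\begin{itemize}
\item[(i)] If $D>5r$, then $W$ contains all nodes of $B(u,D/5)$.
\item[(ii)] If $D>10^5r$ and $r\ge\log^3n$, then $W$ contains all nodes of a disc of radius $\sqrt n/200$.
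\end{itemize}
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\draw[fill=gray!15] (2.4,0) circle (0.48);
\draw[fill=gray!15] (4.8,0) circle (0.84);
\draw[fill=gray!15] (9.6,0) circle (1.44);
\draw[dashed] (0,0) -- (9.6,0);
\draw[thick] plot[smooth] coordinates {(0,0) (2.4,0.25) (4.8,0.55) (7.3,0.6) (9.7,0.85)};
\fill (0,0) circle (1.6pt) node[below] {$v$};
\fill (2.4,0) circle (1.6pt) node[below] {$u$};
\draw[fill=white] (4.8,0) circle (1.4pt) node[below] {$2u$};
\draw[fill=white] (9.6,0) circle (1.4pt) node[below] {$4u$};
\fill (4.8,0.55) circle (1.6pt) node[below right] {$z$};
\fill (9.7,0.85) circle (1.6pt) node[right] {$s$};
\node at (2.4,-0.8) {$B_0$};
\node at (4.8,-1.15) {$B_1$};
\node at (9.6,-1.75) {$B_2$};
\end{tikzpicture}
\caption{A shortest path from $v$ to a node $s\in B_j$ has its middle node $z$ in $B_{j-1}$.}
\label{fig:doubling}
\end{figure}

\begin{proof}
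(i) For a node $s\in B(u,D/5)$, \eqref{eq:distance} gives $r\,d_G(s,v)\ge4D/5$ and $r\,d_G(s,u)\le2D/5+r$. The difference is at least $2D/5-r>r$, so $s\in W$.

(ii) If a shortest path from $v$ to $s$ contains a node $z\in W$, then also $s\in W$, because
\begin{equation}\label{eq:inherit}
d_G(s,v)=d_G(s,z)+d_G(z,v)\ge d_G(s,z)+d_G(z,u)+2\ge d_G(s,u)+2.
\end{equation}
Take $v$ as the origin and represent $u$ by a vector of length $D$. Let $D_j=2^jD$, and let $m\ge0$ be the smallest integer with $D_m\ge\sqrt n/20$. For $0\le j\le m$ define the discs
\[
B_j=B(2^ju,\alpha_jD_j),\qquad\text{where}\quad\alpha_0=\tfrac15,\quad\alpha_j=\alpha_{j-1}-4\Big(\sqrt\eps+\sqrt{r/D_j}\Big).
\]
Since $m\le\log_2n$ and $\eps\le60(\log n)^{-5/2}$, summing the geometric series gives
\[
\alpha_0-\alpha_m\le4m\sqrt\eps+10\sqrt{r/D}\le O\big((\log n)^{-1/4}\big)+\tfrac1{20}\le\tfrac1{10}.
\]
So all $\alpha_j$ lie in $[\frac1{10},\frac15]$, and $B_m$ has radius at least $\sqrt n/200$.

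We show by induction that $W$ contains all nodes of $B_j$. For $j=0$ this is (i). Let $1\le j\le m$, so that $D_j<\sqrt n/10$, and let $s$ be a node in $B_j$. Its distance $L=|s|$ to $v$ satisfies $2r\le D_j/2\le L\le2D_j\le\sqrt n/5$. By Lemma~\ref{lem:midpoint}, a shortest path from $v$ to $s$ contains a node $z$ with
\[
|z-s/2|\le2D_j\Big(\sqrt\eps+\sqrt{r/D_j}\Big)=(\alpha_{j-1}-\alpha_j)D_{j-1}.
\]
Moreover, $s\in B_j$ means that $|s/2-2^{j-1}u|\le\alpha_jD_{j-1}$. Adding the two bounds shows that $z\in B_{j-1}$. Hence $z\in W$ by induction, and $s\in W$ by \eqref{eq:inherit}.
\end{proof}

It remains to draw the seeds and to count the queries.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In case (a), put $\rho=\sqrt n/200$ and $R=10^5r$. In case (b), put $\rho=4n^{1/4}$ and $R=5\max\{r,\rho\}$. In both cases,
\[
\delta\le\rho\le\sqrt n,\qquad\sigma\rho^2\ge16\,n\log n,\qquad R^2=O(\sigma+r^2).
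\]
By Lemma~\ref{lem:doubling}, using (ii) in case (a) and (i) in case (b), every pair with $d_E(u,v)>R$ is distinguished by all nodes of some disc of radius $\rho$. By Lemma~\ref{lem:discs}, each seed falls in this disc with probability at least $\rho^2/(3|V|)\ge\rho^2/(5n)$. The probability that $\hat E$ contains any such pair is therefore at most
\[
|V|^2e^{-\sigma\rho^2/(5n)}\le|V|^2n^{-3}=O(1/n).
\]
Otherwise all pairs in $\hat E$ are within distance $R$, and then $|\hat E|\le11R^2|V|$ by Lemma~\ref{lem:discs}. Thus, with high probability, the number of queries is at most $(\sigma+11R^2)|V|=O(n\sigma+nr^2)$.
\end{proof}

\section{Conclusion}
We have shown that the query bounds of \cite{SW} need no fine estimates of distances in geometric random graphs. They hold for every point set that is evenly spread in the sense of Lemma~\ref{lem:discs}. For $\log^3n\le r\le\sqrt n$, the number of queries made by \simple with $\lceil\log^2n\rceil$ seeds is within a constant factor of the number of edges, which is the order that the simulations in \cite{SW} suggested.

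The doubling argument loses a term of order $\sqrt\eps$ at each of about $\log n$ scales, which is too much when $r$ is of order $\sqrt{\log n}$. It would be interesting to know whether \simple needs only $\tilde O(n)$ queries in that regime as well.

\end{document}
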